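\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,mathtools,booktabs,enumerate}
\usepackage[a4paper,total={6.3in,8.6in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp Kolmogorov Barriers for Incrementally Passive Model Reduction of Linear Port-Hamiltonian Systems Based on Nonlinear Ansatzes}
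\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a reduced-order model (ROM) of a linear port-Hamiltonian system can beat the Kolmogorov widths $d_r$ by means of a nonlinear ansatz and still be incrementally passive, as its linear counterparts are.
Dissipation is treated as an additional port, and the $r$ reduced states are assumed to depend continuously on the input.
The ansatz and the reduced dynamics are otherwise arbitrary.
If the ROM satisfies the energy balance, is odd in the input, and has incremental gain $L$, then its worst-case state error on any set of inputs of norm at most one is at least $d_{2r}-3\sqrt{L^2-1}\,\log_2(8r)$, and at least $d_r$ for $L=1$.
The logarithmic factor is optimal.
Without energy balance and symmetry, the error of an incrementally passive ROM in state and output on a bounded input set is still at least of order $d_{r+1}^2/r$.
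This bound is sharp as well.
For the advection equation with step inputs, where $d_r$ has order $r^{-1/2}$, the optimal error of incrementally passive ROMs has the exact order $r^{-2}$, which is attained by a time-varying sampled-data model.

\medskip
\noindent{\bf AMS(MOS) subject classification:} 41A46, 47H09, 93B11, 93D25
\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a full-order model (FOM) by a reduced-order model (ROM) with a small number $r$ of states.
If the FOM state is approximated in a linear subspace, then the error cannot fall below the Kolmogorov width $d_r$ of the solution set.
For transported discontinuities these widths decay only like $r^{-1/2}$, see \cite{GreU19,OhlR16}.
This Kolmogorov barrier is the main reason for using nonlinear approximation ansatzes, and we refer to \cite{HesPU26} for a recent survey.

For port-Hamiltonian (pH) systems one also wants the ROM to inherit the power balance, so that it may replace the FOM in a network.
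For linear ansatzes this is well understood, cf.~\cite{ChaBG16,GugPBS12}.
Schulze \cite{Sch23} achieved it for a class of nonlinear ansatzes which contains linear combinations of shifted modes, and more general ansatzes have since been treated in \cite{GlaHMM26,GlaM26}.
As stressed in \cite{Sch23}, energy consistency by itself says nothing about accuracy.
This leaves open whether the structure restricts the accuracy which a nonlinear ansatz can deliver.

A linear pH ROM satisfies the power balance not only for each trajectory, but also for the difference of any two trajectories.
The resulting incremental passivity is the property which controls the propagation of errors through a network, cf.~\cite{CamS23,Sch17} and Remark~\ref{rem:network}.
For nonlinear ROMs it is an additional requirement.
We show that this requirement brings back a Kolmogorov barrier, and we determine its height.

Known lower bounds for nonlinear MOR are of a different nature.
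The bounds in \cite{BucGH23} concern polynomial ansatzes, and those in \cite{RimW23} concern the combined offline and online phase over a class of problems.
Manifold widths \cite{DeVHM89} typically vanish once $r$ exceeds the number of parameters.
The stable manifold widths of \cite{CohDPW22}, which require Lipschitz continuous encoders and decoders, are closest to our setting.
By \cite[Thm.~4.1]{CohDPW22}, in a Hilbert space they are bounded by entropy numbers if the Lipschitz constant $2$ is allowed.
Hence they decay exponentially for a transported step and indicate no barrier.
Incremental passivity corresponds to the critical Lipschitz constant $1$.
For this constant, rigidity has been observed for a class of autoencoders which reconstruct all inputs exactly \cite[Thm.~5]{MedL26}.
Here the ROM only has to be approximately correct on an arbitrary set of test inputs.

Our results concern ROMs whose state depends continuously on the input, with the dissipation counted as a port, cf.~Section~\ref{sec:setting}.
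\begin{itemize}
\item Theorem~\ref{thm:log} shows that the states which an odd, energy-consistent ROM with incremental gain $L$ reaches from the unit ball of inputs lie within $3\sqrt{L^2-1}\,\log_2(8r)$ of a subspace of dimension $2r$.
In particular, such a ROM cannot beat $d_r$ if it is incrementally passive.
This applies to the separable ROMs of \cite{Sch23} for linear FOMs whenever they are solvable for all inputs.
\item Theorem~\ref{thm:general} drops energy consistency and symmetry.
On a bounded input set, the error and the excess gain $L^2-1$ cannot both be of smaller order than $d_{r+1}^2/r$.
\item Both bounds are sharp for the advection equation.
Theorem~\ref{thm:pulses} shows that the logarithm is needed.
Theorem~\ref{thm:fronts} shows that for fronts of polynomial degree $a$, where $d_r\asymp r^{-a-1/2}$, the optimal error of incrementally passive ROMs has the order $r^{-2a-2}$.
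\end{itemize}
The ROMs which prove sharpness are time-varying sampled-data systems.
They serve as existence results and are not meant as efficient algorithms.

Several tools are borrowed from other areas.
The dyadic estimate for almost additive maps and the logarithmic rotation in Theorem~\ref{thm:pulses} adapt ideas from the theory of twisted sums and quasi-isometries \cite{EnfLP75,Kal03,KalP79}.
Theorem~\ref{thm:general} combines Zarantonello's inequality \cite{Zar71} with the Borsuk--Ulam argument of \cite{DeVHM89} and a variant of Pukhov's comparison of widths \cite{Puk79}.
The construction for fronts uses multiwavelets \cite{Alp93}, soft thresholding \cite{Don95}, and hierarchical merging as in \cite{BenS80}.

Section~\ref{sec:setting} specifies the class of ROMs, and Section~\ref{sec:prelim} collects auxiliary results.
The lower bounds are proved in Section~\ref{sec:main} and their sharpness in Section~\ref{sec:examples}.
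Section~\ref{sec:conclusion} closes with some open questions.

\paragraph*{Notation}
All Hilbert spaces are real, $B_U$ is the closed unit ball of $U$, and $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm.
A map is nonexpansive if it has Lipschitz constant at most one.
We write $t_+=\max\{t,0\}$, and $\asymp$ denotes two-sided bounds with constants independent of $r$.
The Kolmogorov widths of a nonempty bounded subset $M$ of a Hilbert space are
\[
d_r(M)=\inf_{\dim V\le r}\ \sup_{z\in M}\dist(z,V),
\]
where $V$ ranges over linear subspaces.

\section{Problem Setting}\label{sec:setting}

Our starting point is a linear pH system
\begin{equation}\label{eq:FOM}
E\dot x=(J-R)Qx+Bu,\qquad y=B^\top Qx,\qquad x(0)=0
\end{equation}
on $[0,T]$ with $J=-J^\top$, $R=R^\top\ge0$, and $E^\top Q=Q^\top E>0$.
The Hamiltonian is $\ham(x)=\frac12x^\top E^\top Qx$, and the state space $X$ carries the norm given by $\norm{x}^2=2\ham(x)$.
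We introduce the incoming and the outgoing wave
\begin{equation}\label{eq:waves}
v=\frac{u+y}{\sqrt2},\qquad w=\Bigl(\frac{u-y}{\sqrt2},\ \sqrt2\,R^{1/2}Qx\Bigr),
\end{equation}
and regard $v$ as the input.
The power balance then reads $\frac{\diff}{\diff t}\norm{x}^2=\norm{v}^2-\norm{w}^2$.
If $U$ and $Y$ denote the $L^2$ spaces of incoming and outgoing waves, then
\[
S=(S_1,S_2)\colon U\to X\oplus Y,\qquad Sv=(x(T),w),
\]
is a linear isometry.
No other property of \eqref{eq:FOM} is used below, so $U$, $X$, and $Y$ may be arbitrary Hilbert spaces.
In particular, time-varying and infinite-dimensional systems are included.

A ROM has a state $\tilde x(t)\in\RR^r$ with a fixed initial value.
It produces an approximation $\hat x(t)=g(t,\tilde x(t))$ of $x(t)$ and an outgoing wave $\hat w$.
We describe it by its response $F(v)=(\hat x(T),\hat w)$.

\begin{definition}[Properties of a ROM]\label{def:ROM}
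A map $F=(F_1,F_2)\colon U\to X\oplus Y$ has \emph{order} $r\in\NN$ if $F_1=g\circ q$ with a continuous map $q\colon U\to\RR^r$ and an arbitrary map $g\colon\RR^r\to X$.
Moreover, we say that $F$
\begin{enumerate}[(i)]
\item is \emph{energy-consistent} if $\norm{F(v)}=\norm{v}$ for all $v\in U$,
\item is \emph{odd} if $F(-v)=-F(v)$ for all $v\in U$,
\item has \emph{incremental gain at most $L$} if $\norm{F(v)-F(v')}\le L\norm{v-v'}$ for all $v,v'\in U$,
\item is \emph{incrementally passive} if its incremental gain is at most one.
\end{enumerate}
\end{definition}

If $\hat w$ is formed as in \eqref{eq:waves} and $\Delta$ denotes the difference of two trajectories, then (iv) is the inequality
\[
\ham(\Delta\hat x(T))+\int_0^T\Delta\hat x^\top Q^\top RQ\,\Delta\hat x\,\diff t\le\int_0^T\Delta\hat y^\top\Delta u\,\diff t.
\]
The linear pH ROM with trial basis $V_{\mathrm r}$ and test basis $QV_{\mathrm r}$ satisfies (i), (ii), and (iv).
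Given a set $K\subset U$ of test inputs, our task is to compare the error of a nonlinear ROM on $K$ with the widths of $S_1K$.
The ROM may be tailored to $K$, and no accuracy is required for other inputs.

\begin{remark}[Role of the incremental gain]\label{rem:network}
Let the system be coupled to an environment by $v=v_{\mathrm{ext}}+\Lambda(w)$, where $\Lambda$ has Lipschitz constant $\varrho<1/L$.
Let $v$ and $\hat v$ solve the coupled problems with the FOM and the ROM, and suppose that $\norm{F(v)-Sv}\le\varepsilon$.
Then $\norm{F(\hat v)-Sv}\le\varepsilon+L\varrho\norm{F(\hat v)-Sv}$, so the error of the coupled model is at most $\varepsilon/(1-L\varrho)$.
For $L=1$ this holds for every strictly contractive environment.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Kolmogorov Widths and Finite Samples}

The squared distances of $2r$ orthonormal vectors to an $r$-dimensional subspace sum to at least $r$.
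Therefore,
\begin{equation}\label{eq:ortho}
d_r(\{e_1,\dots,e_{2r}\})\ge1/\sqrt2\qquad\text{for orthonormal }e_1,\dots,e_{2r}.
\end{equation}
For a finitely supported probability measure $\mu$ on $X$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of its centered covariance operator $C_\mu$, continued by zeros.

\begin{lemma}[From samples to widths]\label{lem:widths}
Let $M\subset X$ be nonempty and bounded, and let $\beta\ge0$.
\begin{enumerate}[(i)]
\item Suppose that for all $z_1,\dots,z_{2r}\in M$ there is a subspace $V$ with $\dim V\le r$ and $\sum_i\dist(z_i,V)^2\le2r\beta^2$. Then $d_{2r}(M)\le2\beta$.
\item If $\lambda_{r+1}(\mu)\le\beta^2$ for all finitely supported $\mu$ on $M$, then $d_{r+1}(M)^2\le\mathrm e\,(r+2)\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho\in(0,1)$. In both parts the claim follows by letting $\rho\to1$.

(i) We may assume $d:=d_{2r}(M)>0$.
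Choose $z_1,\dots,z_{2r}\in M$ which span a parallelepiped of at least $\rho$ times the supremal volume.
Let $h_i$ be the distance of $z_i$ to the span of the other vectors.
Replacing $z_i$ by any element of $M$ shows that all of $M$ lies within $h_i/\rho$ of this span, so $h_i\ge\rho d$.
The dual basis $(z_i^*)$ in $W=\operatorname{span}\{z_1,\dots,z_{2r}\}$ satisfies $\norm{z_i^*}=1/h_i$.
Let $P$ be the orthogonal projection onto $W\cap V^\perp$, which has dimension at least $r$.
Then
\[
r\le\operatorname{tr}P=\sum_i\ip{Pz_i,z_i^*}\le\frac1{\rho d}\sum_i\dist(z_i,V)\le\frac{2r\beta}{\rho d}.
\]

(ii) Let $\Theta$ be the supremum of $\lambda_1(\mu)\cdots\lambda_{r+1}(\mu)$.
If $\Theta=0$, then $M$ lies in an affine space of dimension at most $r$, and $d_{r+1}(M)=0$.
Otherwise choose $\mu$ for which the product is at least $\rho\Theta$.
Let $m$ be its mean and $V$ the span of the leading orthonormal eigenvectors $e_1,\dots,e_r$.
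For $z\in M$ and $t=1/(r+2)$, the covariance of $(1-t)\mu+t\delta_z$ is
\[
(1-t)\bigl(C_\mu+t(z-m)\otimes(z-m)\bigr)\ge(1-t)\Bigl(\sum_{j=1}^r\lambda_j(\mu)\,e_j\otimes e_j+t(z-m)\otimes(z-m)\Bigr).
\]
The product of the $r+1$ largest eigenvalues on the right is a Gram determinant, and we obtain
\[
(1-t)^{r+1}\,t\,\lambda_1(\mu)\cdots\lambda_r(\mu)\dist(z-m,V)^2\le\Theta\le\rho^{-1}\lambda_1(\mu)\cdots\lambda_{r+1}(\mu).
\]
Since $(1-t)^{r+1}\ge1/\mathrm e$, it follows that $\dist(z,V+\RR m)^2\le\mathrm e\,(r+2)\beta^2/\rho$.
\end{proof}

\subsection{Consequences of a Finite Order}

The Borsuk--Ulam theorem states that a continuous map from a sphere in $\RR^{r+1}$ to $\RR^r$ takes the same value at some pair of antipodal points.
We need a local and a global consequence.

\begin{lemma}[Rank of the derivative]\label{lem:rank}
Let $G=g\circ q\colon\RR^n\to X$ be continuous, where $q$ maps into $\RR^r$.
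Assume that $q$ is continuous or that $g$ is locally Lipschitz continuous.
Then $G'(t)$ has rank at most $r$ at every point $t$ of differentiability.
\end{lemma}

\begin{proof}
Otherwise there are a subspace $W\subset\RR^n$ of dimension $r+1$ and a bounded linear map $P\colon X\to W$ such that $\chi(h):=P(G(t+h)-G(t))=h+o(\norm h)$ for $h\in W$.
On a small sphere in $W$ we then have $\chi(h)\ne\chi(-h)$, which contradicts the Borsuk--Ulam theorem if $q$ is continuous.
Furthermore, $\chi(W)$ contains a ball by Brouwer's fixed point theorem.
If $g$ is locally Lipschitz continuous, this is impossible because $Pg(\RR^r)$ is a null set in $W$.
\end{proof}

\begin{lemma}[Accuracy on a convex hull]\label{lem:borsuk}
Let $F$ have order $r$, let $S_1\colon U\to X$ be linear, and assume $\norm{F_1(v)-S_1v}\le\beta$ for all $v\in\conv K$.
Then $\lambda_{r+1}(\mu)\le\beta^2$ for all finitely supported $\mu$ on $S_1K$.
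\end{lemma}

\begin{proof}
Assume $\sigma:=\lambda_{r+1}(\mu)^{1/2}>0$, and let $W$ be spanned by $r+1$ leading eigenvectors of $C_\mu$, with orthogonal projection $P_W$.
Choose one preimage in $K$ of each atom of $\mu$, and let $A$ be the convex hull of these preimages.
The range of a random variable has at least twice the length of its standard deviation.
Hence
\[
\max_{v,v'\in A}\ip{z,S_1(v-v')}\ge2\ip{z,C_\mu z}^{1/2}\ge2\sigma\norm{P_Wz}\qquad\text{for all }z\in X.
\]
By separation, the polytope $S_1(A-A)$ contains the sphere $\Sigma=\{z\in W:\norm z=2\sigma\}$.
Triangulating this polytope, lifting the vertices to $A\times A$, and interpolating affinely gives continuous maps $a_1,a_2\colon\Sigma\to A$ with $S_1(a_1(z)-a_2(z))=z$.
Then $v(z)=\frac12(a_1(z)+a_2(-z))\in A$ satisfies $S_1(v(z)-v(-z))=z$.
By the Borsuk--Ulam theorem, $q(v(z))=q(v(-z))$ for some $z\in\Sigma$.
The values of $F_1$ at these two inputs agree, so $2\sigma=\norm z\le2\beta$.
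\end{proof}

\subsection{Sparse Vectors and Proximal Maps}\label{sec:sparse}

A vector with at most $s$ nonzero entries is uniquely determined by its product with a Vandermonde matrix with $2s$ rows and distinct nodes, since any $2s$ columns are linearly independent.
It can thus be stored in $2s$ states which depend linearly on it.

Let $\Phi$ be a proper, convex, lower semicontinuous function on a Hilbert space.
Then $\frac12\norm{h-f}^2+\Phi(h)$ has a unique minimizer $h=\prox_\Phi(f)$, and $\prox_\Phi$ is nonexpansive, cf.~\cite[Ch.~12]{BauC17}.
It is odd if $\Phi$ is even.
For $\Phi=\vartheta\norm{\cdot}_1$ on $\ell^2$ it is the soft thresholding map, which annihilates all entries of modulus at most $\vartheta$.

\section{Kolmogorov Barriers for Nonlinear Model Reduction}\label{sec:main}

We first treat ROMs which satisfy the energy balance exactly or approximately.
Afterwards we allow arbitrary artificial dissipation.

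\subsection{Energy-Consistent Reduced-Order Models}

The following theorem is a statement about the ROM alone.
The case $\ell=1$ covers energy-consistent ROMs, and $\ell<1$ allows for a relative energy loss of at most $1-\ell^2$.

\begin{theorem}[Reachable states are almost contained in a subspace]\label{thm:log}
Let $F\colon U\to X\oplus Y$ be odd, of order $r$, and of incremental gain at most $L$.
Assume $\norm{F(v)}\ge\ell\norm v$ for all $v\in U$, where $0\le\ell\le L$, and set $\kappa=\sqrt{L^2-\ell^2}$.
\begin{enumerate}[(i)]
\item For all $v_1,\dots,v_n\in U$ there is a subspace $V\subset X$ with $\dim V\le r$ and
\[
\sum_{i=1}^n\dist(F_1(v_i),V)^2\le2\kappa^2\bigl(1+\lceil\log_2n\rceil\bigr)^2\sum_{i=1}^n\norm{v_i}^2.
\]
\item We have $d_{2r}(F_1(B_U))\le3\kappa\log_2(8r)$.
\item If $\kappa=0$, then $F$ is linear and $F_1$ has rank at most $r$.
\end{enumerate}
The same holds if the continuity of $q$ in Definition~\ref{def:ROM} is replaced by local Lipschitz continuity of $g$.
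\end{theorem}

\begin{proof}
\emph{Step 1: $F$ is almost linear.}
We apply the identity
\[
\norm{a+b+c}^2=\norm{a+b}^2+\norm{a+c}^2+\norm{b+c}^2-\norm a^2-\norm b^2-\norm c^2
\]
to $a=F(v)$, $b=F(v')$, and $c=F(-v-v')$.
Since $F$ is odd, each sum of two of these vectors is a difference of values of $F$.
This gives
\begin{equation}\label{eq:additive}
\norm{F(v+v')-F(v)-F(v')}^2\le\kappa^2\bigl(\norm{v+v'}^2+\norm v^2+\norm{v'}^2\bigr).
\end{equation}
Similarly, for $\tau\ge0$ we use
\[
\norm{F(\tau v)-\tau F(v)}^2=\tau\norm{F(\tau v)-F(v)}^2+(1-\tau)\norm{F(\tau v)}^2-\tau(1-\tau)\norm{F(v)}^2.
\]
We estimate the terms with positive coefficients by means of $L$ and the remaining one by means of $\ell$.
The result is $\kappa^2\tau(1-\tau)\norm v^2$ for $\tau\le1$ and $\kappa^2\tau^2(\tau-1)\norm v^2$ for $\tau\ge1$.
In both cases the factor depending on $\tau$ equals $\tau^3-\tau^2+\tau(1-\tau^2)_+$.
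For a standard Gaussian variable $t$, oddness therefore yields
\begin{equation}\label{eq:homogeneous}
\EE\norm{F(tv)-tF(v)}^2\le\Bigl(2\sqrt{2/\pi}-1+\frac2{3\sqrt3}\Bigr)\kappa^2\norm v^2\le\kappa^2\norm v^2.
\end{equation}

\emph{Step 2: Random superpositions.}
Let $m=\lceil\log_2n\rceil$.
Since $F(0)=0$, we may append zero vectors and assume $n=2^m$.
Set $\sigma^2=\sum_i\norm{v_i}^2$ and
\[
G(t)=F\Bigl(\sum_it_iv_i\Bigr),\qquad Zt=\sum_it_iF(v_i),
\]
where $t$ is a standard Gaussian vector in $\RR^n$.
We bisect $\{1,\dots,n\}$ repeatedly, and for each resulting set $A$ we write $\xi_A=\sum_{i\in A}t_iv_i$.
Define
\[
D_A=F(\xi_A)-F(\xi_{A'})-F(\xi_{A''}),\qquad D_{\{i\}}=F(t_iv_i)-t_iF(v_i),
\]
where $A'$ and $A''$ are the halves of a set $A$ with more than one element.
By telescoping, $G(t)-Zt=\sum_AD_A$.
The vectors $D_A$ which belong to sets of the same size are independent.
They have mean zero because they are odd in $t$, so their second moments add up.
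By \eqref{eq:additive}, the sum is at most $2\kappa^2\sigma^2$ for each of the $m$ sizes greater than one.
By \eqref{eq:homogeneous}, it is at most $\kappa^2\sigma^2$ for the singletons.
The triangle inequality gives
\begin{equation}\label{eq:values}
\EE\norm{G(t)-Zt}^2\le(\sqrt2\,m+1)^2\kappa^2\sigma^2.
\end{equation}

\emph{Step 3: From values to derivatives.}
As a Lipschitz map from $\RR^n$ to a Hilbert space, $G$ is differentiable almost everywhere, cf.~\cite[Ch.~6]{BenL00}.
Gaussian integration by parts shows $\EE\,\partial_iG(t)=\EE\,t_iG(t)$, and hence $\EE\ip{G'(t),Z}_{\HS}=\EE\ip{G(t),Zt}$.
Together with $\norm Z_{\HS}^2=\EE\norm{Zt}^2$, this implies
\[
\EE\norm{G'(t)-Z}_{\HS}^2=\EE\norm{G'(t)}_{\HS}^2-\EE\norm{G(t)}^2+\EE\norm{G(t)-Zt}^2.
\]
We have $\norm{\partial_iG}\le L\norm{v_i}$ and $\EE\norm{G(t)}^2\ge\ell^2\sigma^2$.
Thus the first two terms on the right contribute at most $\kappa^2\sigma^2$.
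By \eqref{eq:values}, there is a point $t^*$ of differentiability with
\[
\norm{G'(t^*)-Z}_{\HS}^2\le\bigl(1+(\sqrt2\,m+1)^2\bigr)\kappa^2\sigma^2\le2(m+1)^2\kappa^2\sigma^2.
\]
Let $G_1$ be the $X$-component of $G$.
By Lemma~\ref{lem:rank}, the range $V$ of $G_1'(t^*)$ has dimension at most $r$.
Since $\dist(F_1(v_i),V)\le\norm{F(v_i)-\partial_iG(t^*)}$, assertion (i) follows.

Assertion (ii) follows from (i) with $n=2r$ and Lemma~\ref{lem:widths}(i) with $\beta=\sqrt2\,\kappa\log_2(8r)$.
If $\kappa=0$, then $F$ is continuous and additive by \eqref{eq:additive}, hence linear, and Lemma~\ref{lem:rank} gives (iii).
\end{proof}

\begin{corollary}[Barrier for energy-consistent ROMs]\label{cor:barrier}
Let $F$ be energy-consistent and of order $r$, with incremental gain at most $L\ge1$.
For a nonempty set $K\subset B_U$, let $\varepsilon=\sup_{v\in K}\norm{F_1(v)-S_1v}$.
\begin{enumerate}[(i)]
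\item If $F$ is odd, then $\varepsilon\ge d_{2r}(S_1K)-3\sqrt{L^2-1}\,\log_2(8r)$.
\item If $L=1$ and $F$ is odd or G\^ateaux differentiable at $0$, then $\varepsilon\ge d_r(S_1K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $d_j(S_1K)\le\varepsilon+d_j(F_1(B_U))$ for all $j$, so for odd $F$ both claims follow from Theorem~\ref{thm:log}.
If $L=1$, then energy consistency gives $\ip{F(v),F(v')}\ge\ip{v,v'}$.
Taking $v'=\tau v$ with $\tau>0$ forces equality in the Cauchy--Schwarz inequality, so $F(\tau v)=\tau F(v)$.
A positively homogeneous map which is G\^ateaux differentiable at $0$ is odd.
\end{proof}

\begin{remark}[Separable ansatzes]\label{rem:separable}
In \cite[Sec.~4.3]{Sch23} the ansatz is $\hat x=V_{\mathrm s}(p)\alpha$ with continuously differentiable $V_{\mathrm s}$, and the ROM for $(\alpha,p)$ minimizes a weighted norm of the residual.
For the FOM \eqref{eq:FOM}, the residual is then orthogonal to $Q\hat x$, which gives the power balance for $\hat x$ with $\hat y=B^\top Q\hat x$.
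Moreover, the ROM is invariant under $(\alpha,p,u)\mapsto(-\alpha,p,-u)$.
Suppose that it has a solution with $\alpha(0)=0$ and fixed $p(0)$ for every $v\in U$.
If solutions are not unique, choose them in accordance with this symmetry.
The response is then odd and energy-consistent, and $g$ is locally Lipschitz continuous.
Hence the conclusions of Corollary~\ref{cor:barrier} hold, even if $p$ does not depend continuously on $v$.
Whenever such a ROM beats $d_r(S_1K)$, it is not incrementally passive, regardless of the choice of the modes.
\end{remark}

\subsection{General Reduced-Order Models}

One may try to recover incremental passivity by adding dissipation.
On the test inputs, however, an accurate ROM can lose only little energy.
This still leads to a barrier.

\begin{theorem}[Barrier without energy consistency]\label{thm:general}
Let $S\colon U\to X\oplus Y$ be a linear isometry, and let $K\subset U$ be nonempty with finite diameter $D$.
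Let $F$ have order $r$ and incremental gain at most $L\ge1$, and set $\varepsilon=\sup_{v\in K}\norm{F(v)-Sv}$.
Then
\begin{equation}\label{eq:general}
6D\varepsilon+(L^2-1)D^2\ \ge\ \frac{d_{r+1}(S_1K)^2}{\mathrm e\,(r+2)}.
\end{equation}
\end{theorem}

\begin{proof}
Since $d_1(S_1K)\le D$, we may assume $\varepsilon\le D$.
For $v,v'\in K$ we have $\norm{F(v)-F(v')}\ge(\norm{v-v'}-2\varepsilon)_+$, and thus
\[
L^2\norm{v-v'}^2-\norm{F(v)-F(v')}^2\le\theta:=(L^2-1)D^2+4D\varepsilon.
\]
Let $v=\sum_i\pi_iv_i$ be a convex combination of elements of $K$.
Using $\sum_i\pi_i\norm{v-v_i}^2=\frac12\sum_{i,j}\pi_i\pi_j\norm{v_i-v_j}^2$, we obtain
\begin{align*}
\Bigl\lVert F(v)-\sum_i\pi_iF(v_i)\Bigr\rVert^2
&=\sum_i\pi_i\norm{F(v)-F(v_i)}^2-\frac12\sum_{i,j}\pi_i\pi_j\norm{F(v_i)-F(v_j)}^2\\
&\le\frac12\sum_{i,j}\pi_i\pi_j\bigl(L^2\norm{v_i-v_j}^2-\norm{F(v_i)-F(v_j)}^2\bigr)\le\frac\theta2.
\end{align*}
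Hence $\norm{F(v)-Sv}\le\beta:=\varepsilon+\sqrt{\theta/2}$ on $\conv K$.
Lemmas~\ref{lem:borsuk} and~\ref{lem:widths}(ii) give $d_{r+1}(S_1K)^2\le\mathrm e\,(r+2)\beta^2$.
Finally, $\beta^2\le2\varepsilon^2+\theta$ is at most the left-hand side of \eqref{eq:general}.
\end{proof}

In particular, incrementally passive ROMs can converge exponentially, or faster than every power of $r$, only if the Kolmogorov widths do so.

\begin{remark}[Omitting the resistive port]
If the second component of $w$ in \eqref{eq:waves} is omitted for the FOM and the ROM, then $S$ is only a linear contraction.
The proof applies with $\theta+\zeta$ in place of $\theta$, where
\[
\zeta=\sup_{v,v'\in K}\bigl(\norm{v-v'}^2-\norm{S(v-v')}^2\bigr)
\]
measures the energy dissipated by the FOM.
Thus \eqref{eq:general} holds with $\zeta$ added on the left.
\end{remark}

\section{Transport Examples}\label{sec:examples}

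We show that both barriers are sharp for the advection equation
\begin{equation}\label{eq:advection}
\partial_tx+\partial_\xi x=0,\qquad x(t,0)=v(t),\qquad w(t)=x(t,1),\qquad x(0,\cdot)=0
\end{equation}
with $\xi\in(0,1)$ and $T=1$.
Here $U=X=Y=L^2(0,1)$ and $Sv=(v(1-\cdot),0)$.
By a \emph{sampled-data ROM} we mean a system whose state solves a linear differential equation driven by $v$ between finitely many fixed instants.
At these instants the state is updated by nonlinear maps which do not involve $v$.

\subsection{Narrow Pulses}

\begin{theorem}[The logarithm is optimal]\label{thm:pulses}
Let $r=32s$ with an integer $s\ge2$.
Divide $(0,1)$ into $4r$ equal intervals, and let $K$ consist of their $L^2$-normalized indicator functions.
\begin{enumerate}[(i)]
\item If an odd, energy-consistent ROM of order $r$ has state error at most $\frac12$ on $K$, then its incremental gain satisfies $\sqrt{L^2-1}\ge1/(15\log_2(8r))$.
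\item There is an odd, energy-consistent sampled-data ROM of order $r$ whose final state is exact on $K$ and which satisfies $\sqrt{L^2-1}\le\pi/\ln s$.
Its component $F_2$ records the discarded part of the signal in an auxiliary Hilbert space and vanishes on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from \eqref{eq:ortho} and Corollary~\ref{cor:barrier}(i).
For (ii), set $\kappa=\pi/\ln s$ and define, for $c\in\RR^{16s}$,
\[
\varphi_i(c)=\min\Bigl\{\frac\pi2,\ \kappa\ln\frac{\norm c}{|c_i|}\Bigr\},\qquad
\mathcal R(c)=\bigl((c_i\cos\varphi_i(c))_i,\ (c_i\sin\varphi_i(c))_i\bigr),
\]
where $\varphi_i(c)=\pi/2$ if $c_i=0$.
The map $\mathcal R$ is odd, preserves norms, and sends each coordinate vector $e_i$ to $(e_i,0)$.
Its first component has fewer than $s$ nonzero entries, since $\varphi_i<\pi/2$ requires $c_i^2>\norm c^2/s$.

Away from the origin, $\mathcal R$ is locally Lipschitz continuous.
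For almost every $c$ and all directions $h$, the number $c_i\varphi_i'(c)h$ is either zero or the $i$th entry of $-\kappa(h-\ip{c,h}c/\norm c^2)$.
Hence
\[
\norm{\mathcal R'(c)h}^2=\norm h^2+\sum_i\bigl(c_i\varphi_i'(c)h\bigr)^2\le(1+\kappa^2)\norm h^2.
\]
As $\mathcal R$ is continuous at the origin, its Lipschitz constant is at most $\sqrt{1+\kappa^2}$.

Split the $4r$ intervals into eight consecutive groups of $16s$.
During each group, a buffer of $16s$ integrators computes the coefficients $c$ of $v$ with respect to the corresponding pulses.
At the end of the group, the first component of $\mathcal R(c)$ is stored in $2s$ states as in Section~\ref{sec:sparse}, and the buffer is cleared.
This requires $16s+8\cdot2s=r$ states.
Let $F_1(v)$ be the image under $S_1$ of the linear combination of pulses with the stored coefficients.
Let $F_2(v)$ consist of the eight second components and of the part of $v$ orthogonal to $K$.
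The claimed properties now follow from those of $\mathcal R$.
\end{proof}

\subsection{Fronts}

For a fixed integer $a\ge0$ and $\tau\in\RR$, let $\phi_\tau(t)=(t-\tau)^a/a!$ for $t>\tau$ and $\phi_\tau(t)=0$ otherwise.
The test inputs are $K_a=\{\phi_\tau|_{(0,1)}:0\le\tau\le1\}$.
In particular, $K_0$ consists of the unit steps with unknown arrival time.
In this subsection, $c$ and $C$ denote positive constants which depend only on $a$.

\begin{theorem}[Optimal rate of incrementally passive ROMs]\label{thm:fronts}
For \eqref{eq:advection} we have $d_r(S_1K_a)\asymp r^{-a-1/2}$, and the following holds for every $r\in\NN$.
\begin{enumerate}[(i)]
\item Every $F$ of order $r$ with incremental gain at most $L\ge1$ satisfies
\[
\sup_{v\in K_a}\norm{F_1(v)-S_1v}+(L^2-1)\ge c\,r^{-2a-2}.
\]
\item There is an odd sampled-data ROM of order at most $r$, with $\hat x(0)=0$ and $\hat w=0$, such that any two of its trajectories satisfy
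\begin{equation}\label{eq:incdiss}
\norm{\Delta\hat x(t_2)}^2\le\norm{\Delta\hat x(t_1)}^2+\int_{t_1}^{t_2}|\Delta v|^2\,\diff t\qquad\text{for }0\le t_1\le t_2\le1,
\end{equation}
and such that $\norm{\hat x(t)-x(t)}\le C\,r^{-2a-2}$ for all $v\in K_a$ and $t\in[0,1]$.
\end{enumerate}
\end{theorem}

For (ii), the past input has to be compressed by a nonexpansive map.
Soft thresholding of wavelet coefficients is such a map, but it moves a front by at least the size of the threshold, which is too much.
We therefore switch the thresholding off near a front, and we do so in a convex manner.

Set $p=a+1$ and $\gamma=a+\frac12$.
For an interval $I$, let $\mathcal P_I$ be the space of polynomials of degree at most $a$ on $I$.
The \emph{wavelets of $I$} are $p$ functions forming an orthonormal basis of $(\mathcal P_{I'}\oplus\mathcal P_{I''})\ominus\mathcal P_I$, where $I'$ and $I''$ are the halves of $I$.
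We obtain them by rescaling one fixed choice.
The wavelets of $I$ and of all its dyadic subintervals form an orthonormal basis of $L^2(I)\ominus\mathcal P_I$, cf.~\cite{Alp93}.
A function is \emph{$s$-sparse on $I$} if at most $s$ of these coefficients are nonzero.
The coefficients of $\phi_\tau$ with respect to the wavelets of an interval $I$ vanish unless $\tau$ is interior to $I$.
In that case they are bounded by $\norm{\phi_\tau}_{L^2(I)}\le|I|^\gamma$.

\begin{lemma}[Nonexpansive compression]\label{lem:compression}
Divide $(0,1)$ into $b=2^{14}$ equal cells $I_1,\dots,I_b$, and let $n$ be a power of two.
There is an odd nonexpansive map $\Gamma$ of $L^2(0,1)$ with the following properties.
\begin{enumerate}[(i)]
\item We have $\norm{\Gamma\phi_\tau-\phi_\tau}\le Cn^{-2a-2}$ for all $\tau$, and $\Gamma\phi_\tau=\phi_\tau$ for $\tau\notin(0,1)$.
\item If a wavelet coefficient of $f$ belongs to a dyadic interval contained in a cell and vanishes, then so does the corresponding coefficient of $\Gamma f$.
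\item If $f$ is $s$-sparse on every cell, then $\Gamma f$ is $(4s+3pbn)$-sparse on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_i(f)\in\RR$ be the $a$th derivative of the orthogonal projection of $f$ onto $\mathcal P_{I_i}$.
Let $c_i(f)$ be the sequence of wavelet coefficients which belong to the dyadic subintervals of $I_i$ of length at most $|I_i|/n$.
These quantities depend on mutually orthogonal components of $f$.
For $2\le i\le b-1$ we set
\[
\omega_i(f)=|z_{i+1}(f)-z_{i-1}(f)|.
\]
All sums below run over these interior indices.

Consider first $f=\phi_\tau$.
By Rodrigues' formula and $a$ integrations by parts, $z_i$ is a weighted mean of $\phi_\tau^{(a)}=\mathbf 1_{(\tau,\infty)}$ over $I_i$ with a nonnegative weight.
Thus $0\le z_1\le\dots\le z_b\le1$ and $\sum_i\omega_i\le2$.
If $\tau$ is not interior to $I_i$, then $c_i=0$.
If it is, and $2\le i\le b-1$, then
\begin{equation}\label{eq:front}
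\omega_i=1\qquad\text{and}\qquad\norm{c_i}_1\le\frac{p\,n^{-\gamma}}{1-2^{-\gamma}}\le M:=4p\,n^{-\gamma}.
\end{equation}

Define $\Phi(f)=\infty$ if $\sum_i\omega_i(f)>2$, and otherwise
\[
\Phi(f)=\frac Mn\sum_i\max\bigl\{\norm{c_i(f)}_1,\ M(4\omega_i(f)-3)\bigr\}.
\]
This function is nonnegative, even, proper, convex, and lower semicontinuous.
Let $\Pi$ be the metric projection onto the closed convex set on which $\norm{c_i}_1\le M$ for all interior $i$.
Then $\Gamma=\prox_\Phi\circ\,\Pi$ is odd and nonexpansive.

(i) The function $\Psi(f)=\frac{M^2}n\sum_i(4\omega_i(f)-3)_+$ has Lipschitz constant at most $CM^2/n$ and satisfies $\Psi\le\Phi$.
By \eqref{eq:front}, we have $\Psi(\phi_\tau)=\Phi(\phi_\tau)$ and $\Pi\phi_\tau=\phi_\tau$.
Therefore $h=\Gamma\phi_\tau$ satisfies
\[
\tfrac12\norm{h-\phi_\tau}^2\le\Phi(\phi_\tau)-\Phi(h)\le\Psi(\phi_\tau)-\Psi(h)\le C\frac{M^2}n\norm{h-\phi_\tau},
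\]
and $M^2/n=16p^2n^{-2a-2}$.
For $\tau\notin(0,1)$ we have $\Phi(\phi_\tau)=0$, so $\phi_\tau$ is a fixed point.

(ii) Setting the coefficient in question to zero preserves the constraints and does not increase $\Phi$.
By minimality, neither $\Pi$ nor $\prox_\Phi$ makes it nonzero.

(iii) Let $h=\Gamma f$.
Since $\sum_i\omega_i(h)\le2$, at most two interior cells have $\omega_i(h)>\frac34$.
By (ii), these cells and the two boundary cells contribute at most $4s$ nonzero coefficients.
For each other cell, fixing all components of $h$ except $c_i$ shows that $c_i(h)$ results from soft thresholding of $c_i(\Pi f)$ at the level $M/n$.
As $\norm{c_i(\Pi f)}_1\le M$, fewer than $n$ entries survive.
Such a cell has $p(n-1)$ further coefficients, and $p(b-1)$ coefficients belong to intervals longer than a cell.
The total is at most $4s+b(n+pn)+pb\le4s+3pbn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fronts}]
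The widths are well known, and we include the short argument.
Since $S_1$ is unitary, it suffices to consider $K_a$.
Piecewise polynomials on $\lfloor r/p\rfloor$ equal intervals give the upper bound.
For the lower bound, let $h=1/(2rp)$.
The B-splines $\sum_{j=0}^p(-1)^j\binom pj\phi_{(ip+j)h}$ with $0\le i<2r$ have disjoint supports and the common norm $ch^\gamma$.
Their distance to any subspace is at most $2^p$ times the largest distance of an element of $K_a$.
Thus \eqref{eq:ortho} gives $d_r(K_a)\ge cr^{-\gamma}$.

Assertion (i) follows by applying Theorem~\ref{thm:general} to $(F_1,0)$, because $2\gamma+1=2a+2$.
It remains to prove (ii).

\emph{Construction.}
Let $N\in\NN$.
For $0\le j\le N$, divide $(0,1)$ into intervals of length $b^{j-N}$, which we call blocks of height $j$.
Given $v$, we define a function $f_I\in L^2(I)$ for each block $I$.
At height zero, $f_I$ is the orthogonal projection of $v$ onto $\mathcal P_I$.
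At height $j\ge1$, we concatenate the functions belonging to the $b$ subblocks of height $j-1$ and apply $\Gamma_I=A_I^{-1}\Gamma A_I$.
Here $\Gamma$ is the map from Lemma~\ref{lem:compression} with $n=8^j$, and
\[
(A_If)(t)=|I|^{-a}f(\inf I+|I|t).
\]
The operator $A_I$ maps fronts to fronts and equals $|I|^{-\gamma}$ times a unitary operator.
In particular, $\Gamma_I$ is odd and nonexpansive.

The interval $(0,t)$ consists of the maximal blocks contained in it, at most $b$ of each height, and of a remainder $(t',t)$ shorter than $b^{-N}$.
Let $h_t$ be equal to $f_I$ on each of these blocks and to the projection of $v$ onto $\mathcal P_{(t',t)}$ on the remainder.
We set $\hat x(t,\xi)=h_t(t-\xi)$ for $\xi<t$ and $\hat x(t,\xi)=0$ otherwise.
This is odd in $v$.

\emph{Order.}
By Lemma~\ref{lem:compression}(ii), each $f_I$ is a polynomial on every block of height zero in $I$, so its coefficient vector has finite length.
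By Lemma~\ref{lem:compression}(iii) and induction, $f_I$ is $s_j$-sparse at height $j$ with $s_j=6pb\,8^j$, since $4s_{j-1}+3pb\,8^j=s_j$.
According to Section~\ref{sec:sparse}, it can be stored in $p+2s_j$ states.
We reserve $b$ such registers for each height and set unused registers to zero.
The remainder is described by $p$ moments of $v$ over $(t',t)$, which solve a linear differential equation.
At the multiples of $b^{-N}$, the functions $f_I$ of the newly completed blocks are computed from the stored data, and the moments are reset.
We obtain a sampled-data ROM with at most $C8^N$ states, and these depend continuously on $v$.

\emph{Dissipation inequality.}
Let $t_1\le t_2$, and concatenate $h_{t_1}$ with $v|_{(t_1,t_2)}$.
On the remainder at time $t_1$, the functions $h_{t_1}$ and $v$ have the same moments up to degree $a$.
Hence $h_{t_2}$ is obtained from this concatenation by orthogonal projections onto polynomial spaces and by maps $\Gamma_I$, applied in an order which does not depend on $v$.
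All these operations are nonexpansive, which proves \eqref{eq:incdiss}.

\emph{Error.}
Let $v=\phi_\tau$.
By Lemma~\ref{lem:compression}(i), $f_I=v$ on every block which does not contain $\tau$ in its interior.
Let $\varepsilon_j$ be the $L^2$ error on the block of height $j$ which does, or zero if there is none.
Then $\varepsilon_0\le b^{-\gamma N}$, and the same bound holds on the remainder.
Since $\Gamma_I$ is nonexpansive, Lemma~\ref{lem:compression}(i) gives
\[
\varepsilon_j\le\varepsilon_{j-1}+C\,b^{\gamma(j-N)}\,8^{-j(2a+2)}.
\]
Our choice of $b$ ensures $8^{2a+2}b^{-\gamma}=2^{-8a-1}\le\frac12$.
Consequently,
\[
\norm{\hat x(t)-x(t)}\le C\,8^{-N(2a+2)}\sum_{j=0}^N2^{j-N}\le2C\,8^{-N(2a+2)}.
\]
We finally choose the largest $N$ for which the number of states is at most $r$.
For the finitely many $r$ which admit no such $N$, the zero model suffices after enlarging $C$.
\end{proof}

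\begin{remark}[Input--output formulation]
The lower bound does not depend on the choice of a storage function.
Consider any system with $r$ states which approximates the unit delay, has incremental $L^2$ gain at most $L$, and whose state at time $1$ depends continuously on the input.
For inputs supported in $(0,1)$, let $F_1(v)$ be its output on $(1,\infty)$, which is a function of that state.
Theorem~\ref{thm:general} then gives the bound in Theorem~\ref{thm:fronts}(i) for the output error.
Conversely, we may apply the construction above on each unit time interval and emit the result during the next one.
This doubles the order and yields a causal approximation of the delay with incremental gain at most one and error $Cr^{-2a-2}$ on $K_a$.
\end{remark}

\begin{remark}[Energy consistency alone creates no barrier]\label{rem:one}
Consider the ROM of order one
\[
\dot m=v|v|,\qquad
\hat x=\sign(m)\sqrt{\max\{1,|m|\}}\ \mathbf 1_{(0,\min\{1,|m|\})},\qquad
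\hat w=\sqrt2\,v\,\mathbf 1_{\{mv<0\}}
\]
with $m(0)=0$.
We have $\norm{\hat x}^2=|m|$, and $v=0$ almost everywhere on $\{m=0\}$.
Thus $\frac{\diff}{\diff t}\norm{\hat x}^2=v^2-\hat w^2$ almost everywhere.
This ROM is odd, energy-consistent, and exact on $K_0$.
\end{remark}

Table~\ref{tab:rates} summarizes the situation for step inputs.
The lower bound in the first row is Corollary~\ref{cor:barrier}(ii).
It is attained by storing the means of $v$ over $r$ equal intervals and assigning the orthogonal remainder to $F_2$.

\begin{table}[h!]
\centering
\caption{Advection equation: optimal worst-case error in the final state on $K_0$ among odd ROMs of order $r$.}
\label{tab:rates}
\begin{tabular}{lcl}
\toprule
required structure & optimal error & reference\\\midrule
energy-consistent and incrementally passive & $\asymp r^{-1/2}$ & Corollary~\ref{cor:barrier}\\
incrementally passive & $\asymp r^{-2}$ & Theorem~\ref{thm:fronts}\\
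energy-consistent & $0$ & Remark~\ref{rem:one}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

In the sense of Definition~\ref{def:ROM}, an odd ROM of a linear pH system cannot simultaneously be energy-consistent, incrementally passive, and more accurate than the Kolmogorov width.
For transported steps, any two of these properties can be achieved.
If the energy balance is kept, then an error below $d_{2r}$ by a fixed amount on inputs of norm at most one forces an excess gain of order at least $(\log r)^{-2}$.
If incremental passivity is kept, then the error on a bounded input set is at least of order $d_{r+1}^2/r$.
Both orders are attained for the advection equation.

Our lower bounds include time-invariant differential equations with smooth coefficients, whereas the matching constructions use sampled-data systems.
We do not know the optimal rates in the smaller class.
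It also remains open what replaces Theorem~\ref{thm:general} for nonlinear FOMs, where the response to a convex combination of test inputs is no longer determined by the individual responses.

\end{document}
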